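# How many infinite variance measurements does nuclear norm minimization need?

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the recovery of $n\times n$ matrices of rank $r$ by nuclear norm minimization from $m$ measurement matrices with independent entries. Kabanava, Rauhut and Terstiege showed that $m\asymp nr$ measurements suffice if the entries have four moments. We ask what the right number becomes when moments are missing.**

**We first show that finite variance is enough for $m\asymp nr$. Our main result determines the number of measurements, up to constant factors, for every law with a regularly varying tail of index $1<\alpha\le 2$ and all ranks $r\le n^{1-\delta}$. For the tail $t^{-\alpha}$ it is $n^{3-\alpha}r^{\alpha-1}$ if $\alpha<2$, and $nr\log n/\log(r\log n)$ if $\alpha=2$. For $\alpha\le1$, rank one already requires $n^{2-o(1)}$ measurements. There are also laws of infinite variance for which $m\asymp nr$ suffices.**

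**The upper bounds use a weighted small ball method in which a few measurements are discarded. The lower bounds come from constructing a feasible matrix of too small nuclear norm.**

## I. Nuclear norm minimization with heavy tailed measurements

Let $A_1,\dots,A_m$ be independent copies of a random $n_1\times n_2$ matrix $\Phi$ with independent entries, and put $\mathcal A(Z)=(\langle A_j,Z\rangle)_{j=1}^m$. An unknown matrix $X$ of approximately low rank is observed through

$$b=\mathcal A(X)+\varepsilon,\qquad \|\varepsilon\|_2\le\eta. \tag{1}$$

It is estimated [15] by a solution $\hat X$ of

$$\min_Z\|Z\|_*\quad\text{subject to }\|\mathcal A(Z)-b\|_2\le\eta. \tag{2}$$

Let $n=\max\{n_1,n_2\}$. No method recovers all matrices of rank at most $r$ from fewer than $nr$ measurements. The program (2) attains this order for subgaussian entries [4] and, by [9, Theorem 1] and [8], for entries with bounded fourth moments.

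Heavier tails do not destroy identifiability. If the entries have a density, then $4nr-4r^2$ measurements almost surely determine every $n\times n$ matrix of rank $r\le n/2$, see [18]. What is unclear is the price of the convex relaxation. At which tail does (2) begin to need more than $O(nr)$ measurements, and how many does it need from there on? We have not found this question in the literature.

### A. Notation

The nuclear, Frobenius and spectral norms are $\|Z\|_*$, $\|Z\|_F$ and $\|Z\|_\infty$. We write $Z=Z_r+Z_c$, where $Z_r$ is a best approximation of rank $r$. The entry of $Z$ at position $p$ is $Z(p)$, the corresponding matrix unit is $E_p$, and $|Z|_\gamma=(\sum_p|Z(p)|^\gamma)^{1/\gamma}$. The matrix $Z^S$ agrees with $Z$ on the set $S$ of positions and vanishes elsewhere. The constants $c,C>0$ may change from line to line.

## II. Main results

### A. Entries with finite variance

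Assume that for some $\kappa>0$ and all positions $p$,

- $\operatorname{Var}\Phi(p)\le1$,
- $\mathbb E|\Phi(p)-\mathbb E\Phi(p)|\ge\kappa$.

After scaling, this covers i.i.d. entries with any nonconstant law of finite variance. It also covers the model of [9], with $\kappa=C_4^{-1/2}$ if $C_4$ bounds the fourth moments.

**Theorem 1.** *Let $r\le n_1,n_2$, $0<\rho<1$ and $m\ge c_1\kappa^{-6}\rho^{-2}nr$. With probability at least $1-e^{-c_2\kappa^4m}$, the estimate*

$$\|X-\hat X\|_F\le\frac{2(1+\rho)^2}{(1-\rho)\sqrt r}\|X_c\|_*+\frac{c_3}{(1-\rho)\kappa^3}\cdot\frac{\eta}{\sqrt m}$$

*holds simultaneously for all $X$, all data (1) and all solutions of (2). The constants $c_1,c_2,c_3$ are absolute.*

To our knowledge, four moments were the weakest known assumption for (2) in this model. The proof in [9] rests on the bound $\mathbb E\|\sum_j\epsilon_jA_j\|_\infty\le C\sqrt{mn}$ for random signs $\epsilon_j$. That bound is false for $m\asymp n$ and tails $t^{-\alpha}$ with $2<\alpha<3$, because the largest entry alone has size $n^{3/\alpha}$.

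For rank one measurements $a_ja_j^*$, Huang and Li [7] recently reached $4+\delta$ moments. A comparison of first and second moments like ours appears in Maly's analysis of a nonconvex method [12].

### B. Entries with regularly varying tails

Now let $n_1=n_2=n$, and let the entries of $\Phi$ be independent copies of a fixed random variable $\xi$, not necessarily symmetric. Assume that $G(t)=\mathbb P(|\xi|>t)$ is regularly varying with tail index $\alpha\in(0,2]$. This means that $G(xt)/G(t)\to x^{-\alpha}$ as $t\to\infty$, for every $x>0$. Define

$$L(t)=\mathbb E\min\{\xi^2,t^2\},\qquad a=\inf\{t:G(t)\le n^{-2}\},\qquad T_r=\frac{rnL(a)}{a}.$$

Thus $a$ is the typical size of the largest entry of $\Phi$. The number of measurements turns out to be

$$M(n,r)=nr\,\frac{L(a)}{L(T_r)}. \tag{3}$$

*1) Sufficient number of measurements:*

**Theorem 2.** *Let $1<\alpha\le2$ and $0<\delta,\rho<1$. Let $n\ge n_0$, $r\le n^{1-\delta}$ and $m\ge C_1M(n,r)$. With probability at least $1-\exp(-n^{1-\delta})$, the estimate*

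$$\|X-\hat X\|_*\le\frac{2(1+\rho)}{1-\rho}\|X_c\|_*+C_2\sqrt{\frac{r}{mL(T_r)}}\;\eta$$

*holds simultaneously for all $X$, all data (1) and all solutions of (2). The constants $n_0,C_1,C_2$ depend on $\delta$, $\rho$ and the law of $\xi$.*

*2) Necessary number of measurements:* Below (3), recovery fails without noise for the fixed rank $r$ matrix

$$X^{(r)}=\sum_{i=1}^r\big(E_{(i,2i-1)}-E_{(i,2i)}\big).$$

**Theorem 3.** *Let $0<\delta<1$. Consider the event that every solution of (2) with $b=\mathcal A(X^{(r)})$ and $\eta=0$ satisfies $\|\hat X\|_*\le\frac12\|X^{(r)}\|_*$.*

*(a) If $1<\alpha\le2$, $r\le n^{1-\delta}$ and $m\le\theta M(n,r)$ with $\theta\le1$, this event has probability at least $1-C_3\theta-o(1)$.*

*(b) If $0<\alpha\le1$, $r=1$ and $m\le n^{2-\delta}$, it has probability $1-o(1)$.*

*The constant $C_3$ depends on $\delta$ and the law of $\xi$. The terms $o(1)$ refer to $n\to\infty$ and are uniform in $r,m,\theta$.*

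For power tails $G(t)\sim ct^{-\alpha}$, such as Student's law with $\alpha$ degrees of freedom or a non-Gaussian stable law, we obtain the following picture.

| Tail index | Measurements needed and sufficient for rank $r\le n^{1-\delta}$ |
|---|---|
| $\alpha>2$ | $\asymp nr$ |
| $\alpha=2$ | $\asymp nr\log n/\log(r\log n)$ |
| $1<\alpha<2$ | $\asymp n^{3-\alpha}r^{\alpha-1}$ |
| $0<\alpha\le1$ | $n^{2-o(1)}$ |

Indeed, for $\alpha=2$ we have $L(t)\asymp\log t$ and $T_r\asymp r\log n$. For $1<\alpha<2$ we have $L(t)\asymp t^{2-\alpha}$ and $T_r\asymp ra/n$. In the last row, $2n^2$ measurements suffice because they make $\mathcal A$ injective with high probability [16]. For $\alpha\le1$ we determine only the exponent, and the bounds up to constants do not cover ranks $n^{1-o(1)}$.

The closest earlier lower bound that we know concerns sparse vectors. Lecué and Mendelson [11] showed that large entries can defeat $\ell_1$ minimization even when almost logarithmically many moments are bounded. We borrow their idea of using such entries to explain measurements cheaply.

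**Remark 4.** Finite variance is not necessary for $m\asymp nr$. For $t\ge1$ let $G(t)=t^{-2}\ell(t)$, where $1/\ell(t)$ is the product of those iterated logarithms $\log t,\log\log t,\dots$ that exceed $1$. The function $\ell$ is slowly varying, and $\ell(e^t)=\ell(t)/t$. From $L(t)=\int_0^t2uG(u)\,du$ we get $L(e^t)=L(t)+2$, so the variance is infinite. For large $n$, however, $a\sim n\sqrt{\ell(a)}$ gives $T_r\ge\sqrt{\log a}\ge\log\log a$. Hence $L(T_r)\ge L(a)-4$ and $M(n,r)\sim nr$.

**Remark 5.** The null space property (4) below, on which [8] and [9] are based, cannot yield Theorem 2. For symmetric power tails with $1<\alpha<2$, it fails with probability $1-o(1)$ if $m=o(n^{3-\alpha}r^{\alpha/2})$ and $m\le n^{2-\delta}$. The quantity $n^{3-\alpha}r^{\alpha/2}$ exceeds the recovery threshold by the factor $r^{1-\alpha/2}$. This is proved at the end of Section IV.

## III. Proofs

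Both upper bounds go through known consequences of null space properties.

**Theorem 6** (see [8], [9]). *Let $0<\rho<1$ and $\tau>0$. If all $Z$ satisfy*

$$\|Z_r\|_F\le\rho r^{-1/2}\|Z_c\|_*+\tau\|\mathcal A(Z)\|_2, \tag{4}$$

*then $\|X-\hat X\|_F\le\frac{2(1+\rho)^2}{(1-\rho)\sqrt r}\|X_c\|_*+\frac{2(3+\rho)}{1-\rho}\tau\eta$. If all $Z$ satisfy*

$$\|Z_r\|_*\le\rho\|Z_c\|_*+\tau\|\mathcal A(Z)\|_2, \tag{5}$$

*then $\|X-\hat X\|_*\le\frac{2(1+\rho)}{1-\rho}\|X_c\|_*+\frac{4}{1-\rho}\tau\eta$.*

The first statement is [9, Theorem 8]. For the second, put $Z=\hat X-X$. Mirsky's inequality gives $\|X\|_*\ge\|X+Z\|_*\ge\|X_r\|_*-\|Z_r\|_*+\|Z_c\|_*-\|X_c\|_*$. Combine this with (5) and $\|\mathcal A(Z)\|_2\le2\eta$.

We use symmetrization, contraction and the bounded differences inequality as in [3]. By Chernoff's bound we mean the following: a sum of independent variables in $[0,t^2]$ with total mean $\nu$ is at most $\nu/2$ with probability at most $\exp(-\nu/(8t^2))$.

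### A. A small ball method with discarded measurements

The norm of a heavy tailed matrix can be regularized by erasing a small submatrix, or some rows and columns [14], [13]. We cannot erase entries, but we may ignore whole measurements. The next lemma shows that this suffices. Its proof combines the reverse characteristic polynomial, used in [2] to bound spectral radii, with the matching polynomial [5], [6].

**Lemma 7.** *Let $Y_1,\dots,Y_m$ be $n_1\times n_2$ matrices whose entries are jointly independent and symmetric, with $\sum_j\mathbb EY_j(p)^2\le\lambda^2/n$ for all $p$. There is a random set $D\subset\{1,\dots,m\}$, determined by the moduli of the entries, such that*

$$\mathbb E|D|\le2\min\Big\{n,\ \lambda^{-4}\sum_{j,p}\mathbb EY_j(p)^4\Big\},\qquad \mathbb E\Big\|\sum_{j\notin D}Y_j\Big\|_\infty\le13\lambda.$$

*Proof.* Take $\lambda=1$. Form a bipartite multigraph whose vertex set $\Omega$ consists of the rows and the columns. Each pair $f=(j,p)$ is an edge joining the row and the column of $p$, with weight $y_f=Y_j(p)$. At each vertex $x$ we have $\sum_{f\ni x}\mathbb Ey_f^2\le1$.

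*Choice of $D$.* Call $f$ heavy at its endpoint $x$ if

$$\sum_{g\ni x,\ |y_g|\le|y_f|}y_g^2>4.$$

Given $y_f^2=u\in(0,1]$, this requires $\sum_{g\ni x,\,g\ne f}\min\{y_g^2,u\}>3$. Since $\mathbb E\exp(\min\{y_g^2,u\}/u)\le1+(e-1)\mathbb Ey_g^2/u$, the conditional probability is at most $e^{-(4-e)/u}\le u^2$. Hence $f$ is heavy at some endpoint with probability at most $2\mathbb E\min\{y_f^4,1\}$.

Let $D$ consist of those $j$ for which some edge $(j,p)$ is heavy. The bound on $\mathbb E|D|$ follows, because $\min\{y^4,1\}\le y^2$ and $\sum_f\mathbb Ey_f^2\le n$.

Put $\tilde y_f=y_f\mathbf 1_{j\notin D}$ and $H=\sum_{j\notin D}Y_j$. The largest surviving edge at $x$ is not heavy, so

$$\sum_{f\ni x}\tilde y_f^2\le4\quad\text{for all }x\in\Omega. \tag{6}$$

*The matching polynomial.* For $U\subset\Omega$ let $\pi_U(z)=\sum\prod_f(-z^2\tilde y_f^2)$. Here the sum runs over the matchings inside $U$, including the empty one, and the product over the edges of the matching. For $x\in U$,

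$$\pi_U=\pi_{U\setminus x}-z^2\sum_{f=xx',\ x'\in U}\tilde y_f^2\,\pi_{U\setminus\{x,x'\}}.$$

For $|z|\le1/4$, induction on $|U|$ gives $\pi_U\ne0$ and $|\pi_{U\setminus x}/\pi_U|\le2$. Indeed, the induction hypothesis and (6) imply $|\pi_U/\pi_{U\setminus x}|\ge1-\frac1{16}\cdot4\cdot2$.

*The determinant.* Let $\mathbf H=\begin{pmatrix}0&H\\H^T&0\end{pmatrix}$ and $\phi(z)=\det(\mathrm{Id}-z\mathbf H)/\pi_\Omega(z)-1$. Expanding the determinant over permutations yields

$$\phi(z)=\sum_{\mathcal C\ne\emptyset}\frac{\pi_{\Omega\setminus\mathcal C}(z)}{\pi_\Omega(z)}\prod_{\Gamma\in\mathcal C}\Big(-2z^{|\Gamma|}\prod_{f\in\Gamma}\tilde y_f\Big).$$

Here $\mathcal C$ runs over the families of vertex disjoint cycles, two distinct parallel edges count as a cycle, and $\Omega\setminus\mathcal C$ is the set of uncovered vertices.

Given the moduli $|y_f|$, the polynomials $\pi_U$ are fixed and the terms are orthogonal, since they carry distinct monomials in independent signs. For each even $l$, the sum of $\prod_{f\in\Gamma}\mathbb Ey_f^2$ over the cycles of length $l$ is at most $n^ln^{-l}=1$. For $|z|=1/4$ we therefore obtain

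$$\mathbb E|\phi(z)|^2\le\sum_{\mathcal C\ne\emptyset}\prod_{\Gamma\in\mathcal C}\Big(4^{1-|\Gamma|}\prod_{f\in\Gamma}\mathbb Ey_f^2\Big)\le e^{4/15}-1<1.$$

Write $\phi(z)=\sum_{l\ge1}b_l(4z)^l$ and $Q^2=\sum_l|b_l|^2$. Parseval's identity gives $\mathbb EQ^2\le1$. If $\|H\|_\infty\ge8$, then $z_0=1/\|H\|_\infty\le1/8$ satisfies $\phi(z_0)=-1$, and Cauchy–Schwarz gives $1\le5Qz_0$. So $\|H\|_\infty\le8+5Q$ in all cases. ☐

We deduce a weighted version of the small ball estimate of [10], [17].

**Proposition 8.** *Let the entries of $A_1,\dots,A_m$ be jointly independent and symmetric, with second moments at most $\sigma_0^2$ and fourth moments at most $d_0^2\sigma_0^4$, where $d_0=\infty$ is allowed. Fix $w\in\mathbb R^m$ and $t_1,\dots,t_m\in[0,t]$, and put $\mu=\sum_jt_j^2$. Let $\mathcal E$ be a set of matrices of nuclear norm at most $R$, and let $q>0$ satisfy*

$$\mathbb P(|w_j+\langle A_j,Z\rangle|\ge t_j)\ge q\quad\text{for all }j\text{ and all }Z\in\mathcal E.$$

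*Suppose that*

$$\mu\ge104^2q^{-2}n\sigma_0^2R^2,\qquad \mu/t^2\ge16q^{-1}\min\{n,d_0\}. \tag{7}$$

*Then $\inf_{Z\in\mathcal E}\|w+\mathcal A(Z)\|_2\ge q\sqrt\mu/4$ with probability at least $1-\exp(-q^2\mu/(8t^2))$.*

*Proof.* Let $f_j(Z)=t_j\min\{|w_j+\langle A_j,Z\rangle|,t_j\}$. Then $0\le f_j\le t_j^2$ and $\sum_j\mathbb Ef_j(Z)\ge q\mu$ on $\mathcal E$. Put

$$\Delta=\sup_{Z\in\mathcal E}\sum_j\big(\mathbb Ef_j(Z)-f_j(Z)\big).$$

Apply Lemma 7 to $Y_j=t_jA_j$ with $\lambda^2=n\sigma_0^2\mu$. By (7),

$$\mathbb E|D|\le2\min\{n,\ d_0^2t^2/\mu\}\le q\mu/(8t^2).$$

We symmetrize $\Delta$ with independent signs $\epsilon_j$, bound each term with $j\in D$ by $t^2$, and apply contraction to the other terms conditionally on the $A_j$. This gives

$$\mathbb E\Delta\le2t^2\mathbb E|D|+2R\,\mathbb E\Big\|\sum_{j\notin D}\epsilon_jt_jA_j\Big\|_\infty\le\frac{q\mu}4+26R\lambda\le\frac{q\mu}2.$$

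Here we used that replacing $A_j$ by $\epsilon_jA_j$ changes neither the joint law nor $D$.

Since $\sum_jt_j^4\le t^2\mu$, the bounded differences inequality gives $\Delta\le3q\mu/4$ with the stated probability. On that event, $q\mu/4\le\sum_jf_j(Z)\le\sqrt\mu\,\|w+\mathcal A(Z)\|_2$ for all $Z\in\mathcal E$. ☐

### B. Proof of Theorem 1

The $\lfloor m/2\rfloor$ differences $A_j'=A_{2j}-A_{2j-1}$ define a map $\mathcal A'$ with $\|\mathcal A'(Z)\|_2\le\sqrt2\|\mathcal A(Z)\|_2$. Their entries are symmetric, with variance at most $2$ and first absolute moment at least $\kappa$. For $\|Z\|_F=1$, the inequalities of Khintchine and Jensen give

$$\mathbb E|\langle A_j',Z\rangle|\ge\frac1{\sqrt2}\mathbb E\Big(\sum_pZ(p)^2A_j'(p)^2\Big)^{1/2}\ge\frac\kappa{\sqrt2}.$$

By Paley–Zygmund, $\mathbb P(|\langle A_j',Z\rangle|\ge\kappa/3)\ge\kappa^2/16$.

Let $\mathcal E$ be the set of $Z$ with $\|Z\|_F=1$ and $\|Z_r\|_F>\rho r^{-1/2}\|Z_c\|_*$. Its elements have nuclear norm at most $2\sqrt r/\rho$. For $c_1$ large, Proposition 8 applies to $\mathcal A'$ with $w=0$, $t_j=t=\kappa/3$, $q=\kappa^2/16$ and $d_0=\infty$. It gives $\|\mathcal A(Z)\|_2\ge c\kappa^3\sqrt m$ on $\mathcal E$ with the required probability. This is (4) with $\tau=C\kappa^{-3}m^{-1/2}$, and Theorem 6 applies. ☐

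## IV. Proofs of Theorems 2 and 3

From now on $n$ is large. Constants may depend on $\delta$, $\rho$ and the law of $\xi$, but not on $C_1$ or $\theta$.

The function $L$ is increasing, $L(t)/t^2$ is decreasing, and $L(t)\ge t^2G(t)$. We also use the following consequences of Potter's bounds and Karamata's theorem [1, Section 1.5].

- **(R1)** $G(a)\le n^{-2}$, $n^2G(a)\to1$ and $a=n^{2/\alpha+o(1)}$. The function $L$ is regularly varying with index $2-\alpha$.
- **(R2)** $G(t/x)\ge cx^{\alpha/2}G(t)$ for $1\le x\le t$.
- **(R3)** $\mathbb E\min\{\xi^4,a^4\}\le Ca^4/n^2$.
- **(R4)** If $\alpha>1$ and $t_0>0$ is fixed, then $L(u)/u\ge cL(t)/t$ and $\mathbb E\min\{\xi^2,t|\xi|\}\le CL(t)$ for $t_0\le u\le t$.

Put $\sigma^2=L(a)$ and $d=a^2/(n\sigma^2)$. Then $d=n^{1+o(1)}$ and $d\le2n$. Uniformly for real $1\le R\le n$,

$$T_R=\frac{Ra}{d}=R\sigma\sqrt{n/d}\ge cR,\qquad \frac{\sigma^2}{L(T_R)}=(n/R)^{2-\alpha}n^{o(1)}. \tag{8}$$

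If $\xi'$ is an independent copy of $\xi$, then $\mathbb P(|\xi-\xi'|>t)\sim2G(t)$. So passing to $\xi-\xi'$ changes $a$, $T_r$, $L(T_r)$ and $M(n,r)$ only by bounded factors.

**Lemma 9.** *Let $Y$ be a finite sum of independent symmetric variables $Y_i$. If $h:[0,\infty)\to[0,\infty)$ is concave with $h(0)=0$, then*

$$\mathbb Eh(Y^2)\le\sum_i\mathbb Eh(Y_i^2). \tag{9}$$

*Moreover, for $t>0$,*

$$\mathbb E\min\{Y^2,t^2\}\ge\frac1{96}\min\Big\{t^2,\sum_i\mathbb E\min\{Y_i^2,t^2\}\Big\}. \tag{10}$$

*Proof.* Condition on the moduli and put $\Sigma=\sum_iY_i^2$. Jensen's inequality and the subadditivity of $h$ give (9).

By Paley–Zygmund, $Y^2\ge\Sigma/2$ with conditional probability at least $1/12$. So the left side of (10) is at least $\frac{t^2}{24}(1-\mathbb Ee^{-\Sigma/t^2})$. Independence and the inequality $1-e^{-x}\ge\frac12\min\{x,1\}$ give

$$\mathbb Ee^{-\Sigma/t^2}\le\exp\Big(-\frac1{2t^2}\sum_i\mathbb E\min\{Y_i^2,t^2\}\Big).$$

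A second use of the same inequality proves (10). ☐

### A. Bounds for Theorem 2

Write $T=T_r$ and $v^2=rL(T)$, and let

$$\mathcal E=\{Z:\ \|Z_r\|_*=r,\ \|Z_c\|_*\le r/\rho\}.$$

By homogeneity and (5), it suffices to prove that

$$\inf_{Z\in\mathcal E}\|\mathcal A(Z)\|_2\ge cv\sqrt m. \tag{11}$$

*Step 1: Truncation.* Taking differences as in Section III-B, we may assume that $\xi$ is symmetric. A measurement matrix has all its entries in $[-a,a]$ with probability at least $1/4$. So, with probability at least $1-e^{-cm}$, a fixed proportion of the matrices have this property. We keep only such matrices and call their number $m$ again.

Conditionally on the selection, their entries are independent copies of $\zeta$, which has the law of $\xi$ given $|\xi|\le a$. We have

$$\mathbb E\zeta^2\le2\sigma^2,\qquad\mathbb E\zeta^4\le Cd^2\sigma^4,\qquad\mathbb E\min\{\zeta^2,t^2\}\ge\tfrac12L(t)\quad(t\le T). \tag{12}$$

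The second bound is (R3). For the third, note that $a/T=d/r\ge n^{\delta/2}$. Hence $G(t)\ge2G(a)$ for $t\le T$, and so $L(t)-t^2G(a)\ge L(t)/2$.

By (8), the assumption on $m$ gives

$$mv^2\ge cC_1nr^2\sigma^2=cC_1dT^2,\qquad m\ge cC_1n. \tag{13}$$

We will use Proposition 8 with $\sigma_0^2=2\sigma^2$, $d_0=Cd$ and $R=2r/\rho$.

*Step 2: Selecting entries of $Z$.* Let $\psi(z)=\min\{z^2,|z|\}$ and $Z\in\mathcal E$. There is a partial isometry $U$ of rank $r$ with $\langle U,Z\rangle=r$. Since $|U(p)|\le1$, we have $U(p)Z(p)\le\frac12U(p)^2+\psi(Z(p))$. Summing over $p$ gives

$$\sum_p\psi(Z(p))\ge r/2.$$

Let $\beta_i=n^{-i\delta/4}$ and $I=\lceil8/\delta\rceil$. Entries of modulus at most $\beta_I\le n^{-2}$ contribute at most $r/4$ to this sum. Divide the other entries into the class $|Z(p)|>\beta_1$, numbered $0$, and the classes $\beta_{i+1}<|Z(p)|\le\beta_i$ for $1\le i<I$. Some class $i$ contributes at least $r/(4I)$, and each of its entries contributes at least $\beta_{i+1}^2$.

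Hence $Z^S\in\mathcal V_i$ for a subset $S$ of that class, where $\mathcal V_i$ is the set of matrices $V$ such that

- $V$ has at most $s_i=rn^{\delta/2}/\beta_i^2$ nonzero entries,
- $\sum_p\psi(V(p))\ge r/(4I)$,
- all $|V(p)|$ are at most $\beta_i$ if $i\ge1$, and at most $r$ if $i=0$.

We claim that

$$\sum_p\mathbb E\min\{V(p)^2\zeta^2,t^2\}\ge cv^2\quad\text{for }V\in\mathcal V_i,\ t\ge\beta_iT. \tag{14}$$

By (12), an entry of modulus $z\le\beta_i$ contributes at least $z^2L(T)/2$. The only other possibility is $i=0$ and $1<z\le r$. Then $T/z\ge c$ by (8), and (R4) bounds the contribution below by $z^2L(T/z)/2\ge czL(T)$. In both cases it is at least $c\psi(z)L(T)$, which proves (14).

Fix $i$. We prove (11) for those $Z\in\mathcal E$ that have a restriction in $\mathcal V_i$. As in the study of smallest singular values (see [16]), the spread and the sparse case are treated differently.

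*Step 3: The case $\beta_iT\le v$.* By (14) and (10), $\mathbb E\min\{\langle A_j,Z\rangle^2,v^2\}\ge cv^2$. Therefore $\mathbb P(|\langle A_j,Z\rangle|\ge c'v)\ge c'$ for some $c'>0$. Apply Proposition 8 with $w=0$ and $t_j=t=c'v$. For $C_1$ large, (7) follows from (13). We obtain (11) for these $Z$ with failure probability at most $e^{-cm}$.

*Step 4: The case $t:=\beta_iT>v$.* Now the small ball probability at level $v$ may tend to zero, so we give more weight to the measurements that see the selected entries. Fix $V\in\mathcal V_i$ with support $S$, and set

$$w_j=\langle A_j,V\rangle,\qquad t_j=\min\{|w_j|,t\},\qquad A_j'=A_j-A_j^S.$$

By (14) and (10), $\mathbb Et_j^2\ge cv^2$. Chernoff's bound gives $\mu=\sum_jt_j^2\ge cmv^2$ outside an event of probability $\exp(-cmv^2/t^2)$. By (13),

$$mv^2/t^2\ge cC_1d/\beta_i^2\ge cC_1d.$$

Condition on the entries in $S$, assuming this lower bound on $\mu$. The matrices $A_j'$ are independent of these entries. By symmetry, $\mathbb P(|w_j+\langle A_j',Z\rangle|\ge t_j)\ge1/2$ for every $Z$. For $C_1$ large, both conditions (7) hold with $q=1/2$. Hence, with total failure probability at most $2\exp(-cd/\beta_i^2)$,

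$$\|\mathcal A(V+Z-Z^S)\|_2\ge cv\sqrt m\quad\text{whenever }\|Z\|_*\le2r/\rho. \tag{15}$$

It remains to vary $V$. For each $S$, divide $[-r,r]^S$ into cubes of side $n^{-5}$. From every cube that contains an element of $\mathcal V_i$ with support $S$, pick one such element. This selects at most $\sum_{s\le s_i}(3n^8)^s\le n^{9s_i}$ matrices in total. Since

$$9s_i\log n\le9n^{1-\delta/2}\beta_i^{-2}\log n=o(d/\beta_i^2),$$

inequality (15) holds for all of them outside an event of probability $e^{-cd}$.

Let $Z\in\mathcal E$, and let $Z^S\in\mathcal V_i$ have support $S$. Take the selected $V$ in the same cube as $Z^S$. Because $a\le n^2$, we have $\|\mathcal A(Z^S-V)\|_2\le\sqrt m/n$. Since $v\ge c$, (15) gives the bound (11) for $Z$.

A union bound over $i<I$, together with $d=n^{1+o(1)}$, completes the proof of Theorem 2. ☐

### B. Bounds for Theorem 3

**Proposition 10.** *Let $\xi$ be symmetric, and let the measurement matrices have format $n\times n'$ with $\lfloor n/2\rfloor\le n'\le n$. Let $X=\sum_{i\le s}E_{(i,i)}$ with $s\le n'$, and let $m\le n^{2-\delta}$, $1\le R\le n$ and $0<\theta\le1$. Assume one of the following.*

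*(a) $\alpha>1$ and $msL(T_R)\le\theta n\sigma^2R^2$.*

*(b) $\alpha\le1$ and $s=1$.*

*Then there is a matrix $W$ with zero diagonal such that $\mathcal A(W)=\mathcal A(X)$ and $\|W\|_*\le R/2$, with probability at least $1-C\theta-o(1)$ in case (a) and $1-o(1)$ in case (b).*

Choose $\gamma<\alpha$ with $1-\gamma/\alpha\le\delta/10$, and with $\gamma\ge1$ if $\alpha>1$. Then $\mathbb E|\xi|^\gamma<\infty$. Let $k=\lceil8/\delta\rceil$, and fix $k+1$ disjoint blocks of off-diagonal positions, each of size $N=\lfloor n^2/(4k+4)\rfloor$.

We build $W$ from two kinds of matrices. Let $u$ be the restriction of a measurement matrix to a block, and let $p$ be the first position where $|u(p)|$ is maximal. If $|u(p)|\ge1$, put

$$P=E_p/u(p),\qquad B=u/\|u\|_F^2,$$

so that $\langle u,P\rangle=\langle u,B\rangle=1$. Otherwise put $P=B=0$. This exception has probability at most $e^{-cn^2}$. Both $P$ and $B$ are odd functions of $u$.

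**Lemma 11.** *For each fixed $q>0$,*

$$\mathbb E|P|_q^q\le Ca^{-q},\qquad\mathbb E|B|_\gamma^\gamma\le Cn^2a^{-2\gamma},\qquad\mathbb E\|B\|_F^2\le\frac{C}{n^2\sigma^2}.$$

*Proof.* For a position $p$ of the block, let $U_p$ be the maximum of $1$ and the moduli of the other $N-1$ entries of $u$. By (R1) and (R2),

$$\mathbb P(U_p\le a/x)\le e^{-(N-1)G(a/x)}\le e^{-cx^{\alpha/2}}\quad(1\le x\le a).$$

The probability vanishes for $x>a$. Thus $\mathbb EU_p^{-q}\le Ca^{-q}$. The first claim follows from $|P|_q\le1/U_p$. The second follows from $|B(p)|\le|u(p)|/U_p^2$, since $u(p)$ and $U_p$ are independent.

For the third claim, apply Chernoff's bound to $\sum_p\min\{u(p)^2,t^2\}$ with $t=a/x$. Since $L(t)\ge\sigma^2/x^2$ and $L(t)/t^2\ge G(t)$,

$$\mathbb P\big(\|u\|_F^2\le N\sigma^2/(2x^2)\big)\le e^{-cx^{\alpha/2}}\quad(1\le x\le a).$$

Integrating and using $\|B\|_F\le1$ gives $\mathbb E\|B\|_F^2\le C/(N\sigma^2)+e^{-ca^{\alpha/2}}$. The last term is negligible. ☐

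*Proof of Proposition 10.* We reproduce $w^{(0)}=\mathcal A(X)$ in $k+1$ rounds, using a new block in each round.

*The first $k$ rounds.* In round $l\le k$, let $P_j$ and $B_j$ be formed from $A_j$ on block $l$, and put $K_j=w_j^{(l-1)}P_j$. We make one exception. In the first round of case (a), we put $K_j=w_j^{(0)}B_j$ for those $j$ with $|w_j^{(0)}|\le T_R$. Define

$$W_l=\sum_jK_j,\qquad w_i^{(l)}=-\Big\langle A_i,\sum_{j\ne i}K_j\Big\rangle.$$

With probability $1-o(1)$, none of the $P_j,B_j$ vanishes in any round. Then $w^{(l-1)}=\mathcal A(W_l)+w^{(l)}$ for all $l\le k$.

The entries of block $l$ are independent of $w^{(l-1)}$. Given $w^{(l-1)}$, the $K_j$ are independent and symmetric, and $\sum_{j\ne i}K_j$ is independent of the entries of $A_i$ in that block. We apply (9) with $h(x)=x^{\gamma/2}$, first over the positions and then over $j$. Together with Lemma 11 and $a^\gamma\le n^2$, this gives

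$$\mathbb E\|w^{(l)}\|_\gamma^\gamma\le m\,\mathbb E|\xi|^\gamma\sum_j\mathbb E|K_j|_\gamma^\gamma\le Cmn^2a^{-2\gamma}\,\mathbb E\|w^{(l-1)}\|_\gamma^\gamma.$$

By the choice of $\gamma$, the factor $Cmn^2a^{-2\gamma}$ is at most $n^{-\delta/2}$. Also $\mathbb E\|w^{(0)}\|_\gamma^\gamma\le Cms$ by (9). Hence

$$\mathbb E\|w^{(l)}\|_\gamma^\gamma\le Cms\,n^{-l\delta/2}. \tag{16}$$

*Rounds that use only the $P_j$.* The nuclear norm is at most the sum of the Euclidean norms of the rows, so $\|W\|_*^\gamma\le n^{(\gamma-1)_+}|W|_\gamma^\gamma$. From (9), Lemma 11 and (16),

$$\mathbb E\|W_l\|_*^\gamma\le Cn^{(\gamma-1)_+}a^{-\gamma}ms\,n^{-(l-1)\delta/2}. \tag{17}$$

In case (b), the right side is at most $Cma^{-\gamma}=o(1)$ for every $l$.

In case (a), the hypothesis and (8) give $ms\le n^{3-\alpha+o(1)}R^\alpha\le n^{3-\gamma+o(1)}R^\gamma$. For $l\ge2$, the right side of (17) is therefore at most

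$$R^\gamma n^{2-2\gamma/\alpha-\delta/2+o(1)}=o(R^\gamma).$$

*The first round of case (a).* Write $W_1=W'+W''$, where $W'$ collects the terms with $B_j$ and $W''$ those with $P_j$. By (9) with $h(x)=\min\{x,T_R\sqrt x\}$ and by (R4),

$$\sum_j\mathbb E\min\big\{|w_j^{(0)}|^2,\ T_R|w_j^{(0)}|\big\}\le CmsL(T_R)\le C\theta n\sigma^2R^2.$$

The terms of $W'$ are orthogonal in expectation. Lemma 11 and the identity $aT_R=Rn\sigma^2$ now give

$$\mathbb E\|W'\|_*^2\le n\,\mathbb E\|W'\|_F^2\le C\theta R^2,\qquad\mathbb E\|W''\|_*\le\frac{C\theta n\sigma^2R^2}{aT_R}=C\theta R.$$

So $\|W_1\|_*\le R/4$ with probability at least $1-C\theta$.

*The last round.* By (16), $\mathbb E\|w^{(k)}\|_\gamma^\gamma\le C/n$. Thus $\|w^{(k)}\|_2\le1$ with probability $1-o(1)$. We use Tikhomirov's theorem [16, Theorem 1]: for $N\ge2m$ large, an $N\times m$ matrix with i.i.d. entries of a fixed nonconstant law has smallest singular value at least $c\sqrt N$, with probability at least $1-e^{-cN}$. It provides a matrix $W_{k+1}$ supported on the last block with

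$$\mathcal A(W_{k+1})=w^{(k)},\qquad\|W_{k+1}\|_*\le\sqrt n\,\|W_{k+1}\|_F\le Cn^{-1/2}.$$

The matrix $W=W_1+\dots+W_{k+1}$ has zero diagonal and satisfies $\mathcal A(W)=\mathcal A(X)$. The estimates above and Markov's inequality give $\|W\|_*\le R/2$ with the stated probability. ☐

*Proof of Theorem 3.* Restrict (2) to the matrices $Z=Z'\otimes(1,-1)$ with $Z'\in\mathbb R^{n\times\lfloor n/2\rfloor}$, adding a zero column if $n$ is odd. Then $\|Z\|_*=\sqrt2\|Z'\|_*$. The measurements of $Z$ are measurements of $Z'$ with independent entries distributed as $\xi-\xi'$, and $X^{(r)}$ corresponds to $\sum_{i\le r}E_{(i,i)}$.

Apply Proposition 10 with $s=R=r$. In case (a), (8) gives $M(n,r)\le n^{2-\delta(\alpha-1)/2}$, so the proposition applies after adjusting $\delta$ and multiplying $\theta$ by a constant. In both cases it produces a feasible matrix of nuclear norm at most $\frac12\|X^{(r)}\|_*$. ☐

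*Proof of Remark 5.* Apply Proposition 10 with $s=1$ and $R=\sqrt r$. For power tails, its hypothesis holds when $m\le c\theta n^{3-\alpha}r^{\alpha/2}$. The matrix $Z=E_{(1,1)}-W$ lies in the kernel of $\mathcal A$. It satisfies $\|Z_r\|_F\ge|Z(1,1)|=1$ and $\|Z_c\|_*\le\|W\|_*\le\sqrt r/2$. So (4) fails for all $\rho<1$ and all $\tau$. ☐
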